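\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}{Result}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\ri}{\mathrm i}
\newcommand{\ve}{\mathbf e}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\sX}{\mathsf X}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\Weyl}{\operatorname{Weyl}}

\title{Bell sampling is optimal: the exact non-Clifford cost of pseudorandom states and unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bell sampling shows that a Clifford circuit with fewer than $n/2$ single-qudit non-Clifford gates cannot prepare pseudorandom states on $n$ qudits. Allcock, Doriguello, Ivanyos, and Santha proved this in every dimension $d$, following Grewal, Iyer, Kretschmer, and Liang for qubits. We show that this is the true threshold, provided learning parity with noise (LPN) is hard. Our main tool is a reduction from pseudorandom unitaries to one-time pads, which lets weak coherent rotations serve as LPN noise. For every fixed $d\ge2$ we prove:
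\begin{itemize}
\item Under LPN, $(1/2+\delta)n$ non-Clifford gates suffice for pseudorandom states, for every $\delta>0$;
\item Pseudorandom unitaries need $n$ such gates, and under LPN $(1+\delta)n$ suffice, even against adaptive queries to $U$, $U^\dagger$, $U^*$ and $U^\top$;
\item Under low-noise LPN, the excess $\delta n$ drops to $n^\varepsilon$ in both cases.
\end{itemize}
For qubits we also obtain pseudorandom unitaries with $O(n)$ $\mathsf T$ gates from LPN, and we show that any construction near either threshold implies $\mathsf{NP}\not\subseteq\mathsf{BQP}$.
\end{abstract}

\section{Introduction}

Pseudorandom states and unitaries~\cite{JLS} are efficiently generated ensembles that no efficient observer can tell from Haar-random ones. They are basic primitives in quantum cryptography and serve as models of scrambling~\cite{MH,SHH,SMLBH}. On a fault-tolerant computer, Clifford gates are cheap and other gates are expensive, so it is natural to ask how many non-Clifford gates pseudorandomness requires. A Clifford circuit is \emph{$t$-doped} if it also contains at most $t$ arbitrary single-qudit gates.

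Grewal, Iyer, Kretschmer, and Liang~\cite{GIKL} used Bell sampling to prove that $t\ge n/2$ is necessary for $n$-qubit states. They noted that this is tight up to a constant factor if there are quantum-secure pseudorandom functions computable in linear time. Allcock, Doriguello, Ivanyos, and Santha~\cite{ADIS} developed Bell sampling for qudits and reached the same bound in all dimensions.

These attacks look for an exact Pauli symmetry and fail as soon as the last one is gone. A circuit with slightly more than $n/2$ gates is still very constrained, since almost every gate must destroy two independent stabilisers. One might therefore expect a finer attack to go well beyond $n/2$.

In this work we prove that, if LPN is hard, there is no such attack. The thresholds are $n/2$ for states and $n$ for unitaries, to leading order and in every dimension.

\subsection{Pseudorandomness from weak rotations}

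A weak rotation on every qudit creates a superposition of sparse errors $\ve$. Our constructions exploit this in three ways.

First, one gate creates two digits of error, an $\sX$ part and a $\sZ$ part. This is the rate permitted by the lower bound.

Second, a sparse $\ve$ is determined by a short syndrome $\bH\ve$. A phase $\omega^{\langle\bH\ve,a\rangle}$, with $a$ a short random string, therefore turns the superposition into a classical mixture. Given $a$, this phase is a Clifford operation.

Third, a secret triangular matrix $\bL$ is also a Clifford operation, and under LPN the vectors $\bL\ve$ look uniform.

We obtain unitaries $M_a$ whose average acts like a quantum one-time pad. This says nothing about two uses of the same $M_a$, whereas a pseudorandom unitary is used many times and may be inverted. To bridge the gap we set aside a few qudits as a \emph{tag} and let the tag select $a$.

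\begin{result}[Theorem~\ref{thm:pad}]\label{res:pad}
Suppose that the channel $\E_a M_a(\cdot)M_a^\dagger$ applies a random Weyl operator whose label is pseudorandom. Let $C,D$ be random Cliffords, $\pi$ a random permutation of the tags, and $c,a$ random functions of the tag. Then
\[
U=D\Big(\sum_x \ri^{c(x)}|\pi(x)\rangle\langle x|\otimes M_{a(x)}\Big)C
\]
is computationally indistinguishable from a Haar-random unitary under queries to $U,U^\dagger,U^*,U^\top$.
\end{result}

The tag and $a$ are short, so pseudorandom versions of $\pi,c,a$ add little to the cost.

\paragraph{Related work.}
Without the $M_a$, the unitary above is the construction of Ma and Huang~\cite{MH}, which builds on~\cite{MPSY}. Our Theorem~\ref{thm:ideal} adapts their path-recording and twirling argument. Conjugate and transposed queries were first handled in~\cite{SMLBH}. The step that we add is that the pad enters only through its average channel.

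Tags are used to pass from mixed to pure copies in~\cite{AG,CGKNY}, and Lemma~\ref{lem:tag} is of that kind. That syndrome extraction decoheres noise is familiar from error correction~\cite{Beale}. A non-Clifford gate is used as a source of LPN noise in~\cite{Hinsche}.

Approximate designs can be built with few non-Clifford gates~\cite{Haf,Des}, but their order is fixed in advance, while pseudorandomness requires security against every polynomial number of queries. Other measures of magic for pseudorandom ensembles are studied in~\cite{Gu,SL}.

\subsection{Applications to doped Clifford circuits}

Let $\LPN_d(\eta)$ be the assumption that LPN over $\Z_d$ with noise rate $\eta(\ell)$ in dimension $\ell$ is hard (Definition~\ref{def:lpn}). Throughout, $\eta$ is either a constant in $(0,1/d]$ or the function $\ell^{-\gamma}$ with $0<\gamma<1$. Put
\[
h(n)\triangleq n\,\eta(n)\log(1/\eta(n)).
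\]
Implied constants depend on $d$ and $\gamma$, but not on a constant rate $\eta$. Hence $O(h(n))$ is at most $\delta n$ for a small enough constant rate, and is $O(n^{1-\gamma}\log n)$ for low noise.

\subsubsection{Pseudorandom states}

\begin{result}[Theorem~\ref{thm:prs}, Corollary~\ref{cor:anc}]
Under $\LPN_d(\eta)$, pseudorandom states can be prepared by $(n/2+O(h(n)))$-doped Clifford circuits. For $\eta=\ell^{-\gamma}$ they can be prepared without ancillas using $n/2+n^{1-\gamma}\operatorname{polylog}n$ non-Clifford gates.
\end{result}

The second statement is in exactly the circuit model of~\cite{GIKL,ADIS}.

\subsubsection{Pseudorandom unitaries}

\begin{result}[Theorems~\ref{thm:pru} and~\ref{thm:lower}, Corollary~\ref{cor:T}]
Pseudorandom unitaries require $t\ge n$. Under $\LPN_d(\eta)$, strongly pseudorandom unitaries exist with $t=n+O(h(n))$. For qubits, they also exist as Clifford$+\mathsf T$ circuits with $O(n)$ $\mathsf T$ gates.
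\end{result}

To our knowledge, even an $O(n)$ bound was not previously known from a standard assumption.

\subsubsection{Classical hardness is necessary}

Relative to an oracle, pseudorandom states and unitaries can exist while $\mathsf{BQP}=\mathsf{QMA}$~\cite{Kre}. Near the thresholds, however, they require a hard classical problem.

\begin{result}[Theorem~\ref{thm:np}]
For qubits, pseudorandom states with $t\le0.63n$, or pseudorandom unitaries with $t\le1.26n$, imply $\mathsf{NP}\not\subseteq\mathsf{BQP}$.
\end{result}

Table~\ref{tab} summarises the bounds. The sharp constants count arbitrary single-qudit gates, as in~\cite{GIKL,ADIS}. For the $\mathsf T$-count we determine only the order of growth.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
Object&Dim.&Work&Non-Clifford gates&Assumption\\\hline\hline
States&$d\ge2$&\cite{GIKL,ADIS}&$\ge n/2$&none\\
&$d=2$&\cite{GIKL}&$O(n)$&linear-time pseudorandom functions\\
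&$d\ge2$&Theorem~\ref{thm:prs}&$n/2+O(h(n))$&LPN\\\hline
Unitaries&$d\ge2$&Theorem~\ref{thm:lower}&$\ge n$&none\\
&$d=2$&\cite{SHH,SMLBH}&$n\operatorname{polylog}n$&subexponential LWE\\
&$d\ge2$&Theorem~\ref{thm:pru}&$n+O(h(n))$&LPN\\\hline
\end{tabular}
\caption{The non-Clifford cost of pseudorandomness on $n$ qudits.}\label{tab}
\end{table}

\section{Preliminaries}

The dimension $d$ is fixed and $n$ is large. Let $\omega=e^{2\pi\ri/d}$, $\sX|q\rangle=|q+1\rangle$ and $\sZ|q\rangle=\omega^q|q\rangle$. The Weyl operator with label $\mathbf y=(\mathbf v,\mathbf w)$ is $\W_{\mathbf y}\triangleq\sX^{\mathbf v}\sZ^{\mathbf w}$. Its phase will not matter.

We split the $n$ qudits into a \emph{tag} of $\lambda$ qudits and a \emph{payload} of $r=n-\lambda$ qudits, and put $N=d^\lambda$. Here $\lambda=\lceil n^{c_0}\rceil$, with $c_0>0$ so small that every term $\lambda^{O(1)}$ below is at most $n\eta(n)$.

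\subsection{Doped Clifford circuits}

Circuits have polynomial size. They may use ancillas that start and end in $|0\rangle$, and our lower bounds allow this too.

\begin{fact}\label{fact:circ}
{\rm(a)} Any unitary on $b$ qudits is exactly a $d^{O(b)}$-doped Clifford circuit without ancillas~{\rm\cite{BB,BBO}}.

{\rm(b)} A uniformly random Clifford can be sampled and compiled in polynomial time, using the symplectic description of~{\rm\cite{HDD}}. Conjugation by it maps any Weyl label of order $d$ to a uniformly random label of order $d$.
\end{fact}

On two $n$-qudit registers, let $\Pi^=$ project onto equal tags, and let $\Pi^+\preceq\Pi^=$ project onto the maximally entangled state $|\Phi^+\rangle$.

\begin{lemma}\label{lem:twirl}
If $C$ is a uniformly random Clifford or a Haar-random unitary, then
\[
\E\,(C\otimes C)^\dagger\Pi^=(C\otimes C)\quad\text{and}\quad
\E\,(C\otimes C^*)^\dagger(\Pi^=-\Pi^+)(C\otimes C^*)
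\]
both have operator norm $O(2^{-\lambda})$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{lemma}\label{lem:restrict}
Let $T_1,\dots,T_k$ be contractions, $\Pi_1,\dots,\Pi_k$ projectors, $\xi_0$ a unit vector, and $\xi_j=T_j\Pi_j\xi_{j-1}$. Then $\|T_k\cdots T_1\xi_0-\xi_k\|^2\le k(1-\|\xi_k\|^2)$.
\end{lemma}
\begin{proof}
By telescoping, the distance is at most $\sum_j\|(1-\Pi_j)\xi_{j-1}\|$. The square of the $j$-th term is at most $\|\xi_{j-1}\|^2-\|\xi_j\|^2$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{Pseudorandomness and LPN}

Adversaries are non-uniform polynomial-size quantum circuits, and \emph{indistinguishable} means that each has negligible advantage.

An efficiently generated keyed family of states is \emph{pseudorandom} if any polynomial number of copies is indistinguishable from as many copies of a Haar-random state. A family of unitaries is pseudorandom if adaptive queries to $U$ are indistinguishable from queries to a Haar-random unitary. It is \emph{strongly} pseudorandom if $U^\dagger$, $U^*$ and $U^\top$ may be queried as well. We may assume that the sequence of query types is fixed in advance.

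A randomly chosen distribution $\mu$ is \emph{pseudorandom} if any polynomial number of independent samples from the same $\mu$ is indistinguishable from uniform samples.

\begin{definition}\label{def:lpn}
Let $\chi_\eta$ be the distribution on $\Z_d$ that is uniform with probability $\eta$ and zero otherwise. The assumption $\LPN_d(\eta)$ states that, for a uniform secret $\mathbf s\in\Z_d^\ell$, the distribution of $(\mathbf y,\langle\mathbf s,\mathbf y\rangle+e)$ with $\mathbf y$ uniform and $e\sim\chi_{\eta(\ell)}$ is pseudorandom.
\end{definition}

For $d=2$ this is the usual assumption, with flip probability $\eta/2$. It implies the assumption at any higher rate, by adding noise, and modulo any prime dividing $d$, by reduction. It also gives one-way functions~\cite{BFKL}.

\begin{fact}[\cite{Zha12,Zha16,MR}]\label{fact:prf}
{\rm(a)} If quantum-secure one-way functions exist, there are pseudorandom functions and permutations on $\Z_d^\lambda$ of circuit size $\lambda^{O(1)}$. They are secure against superposition queries, including inverse queries for permutations.

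{\rm(b)} If $\mu$ is pseudorandom, then a function with independent $\mu$-distributed values is indistinguishable from a uniformly random function under superposition queries.
\end{fact}

Part (b) is Zhandry's small-range theorem, applied to each value of $\mu$.

\begin{lemma}\label{lem:prf}
Assume $\LPN_d(\eta)$ and let $m\le\operatorname{poly}(n)$. There is a pseudorandom function $x\mapsto(c(x),a(x))$ from $\Z_d^\lambda$ to $\Z_4\times\Z_d^m$, secure against superposition queries, that is computed coherently with $O(m)+\lambda^{O(1)}$ non-Clifford gates and ancillas. For $d=2$, the non-Clifford gates can be $\mathsf T$ gates.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\subsection{Sparse errors}

Put $\eta_j=1$ for $j\le\lambda$ and $\eta_j=\eta(j-1)$ for $\lambda<j\le r$. Let $\nu=\bigotimes_{j}\chi_{\eta_j}$, a distribution on $\Z_d^r$, and let $\nu'$ be $\nu$ with its coordinates reversed. We show how to create, hash and hide such errors.

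\begin{lemma}\label{lem:rot}
For each $j$ there is a polynomial $f_j(z)=\sum_{e=0}^{d-1}\alpha_{j,e}z^e$ with $|\alpha_{j,e}|^2=\chi_{\eta_j}(e)$ such that $f_j(Q)$ is unitary for every unitary $Q$ with $Q^d=1$.
\end{lemma}
\begin{proof}
For $j\le\lambda$, take $\alpha_{j,e}=\tau^{e^2}/\sqrt d$ with $\tau=\exp(\ri\pi(d^2+1)/d)$. This sequence has period $d$. Its autocorrelation at shift $b\ne0$ is proportional to $\sum_e\omega^{eb}=0$, which gives unitarity.

For $j>\lambda$, take $f_j(z)=1+d^{-1}(\exp(\ri\phi)-1)\sum_ez^e$ with $\sin^2(\phi/2)=d\eta_j/4$. Then $f_j(Q)$ multiplies the fixed space of $Q$ by a phase and fixes its complement. We have $|\alpha_{j,e}|^2=\eta_j/d$ for $e\ne0$, and unitarity of $f_j(\sX)$ gives the value at $e=0$.
\end{proof}

Given a matrix $\bH$, fix a vector of least weight for each syndrome. Write $\hat\ve$ for the chosen vector with $\bH\hat\ve=\bH\ve$. It is used only in the analysis.

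\begin{lemma}\label{lem:hash}
Let $\ve\sim\nu$ or $\ve\sim\nu\otimes\nu'$. There is $m=O(h(n))$ such that, for a uniform matrix $\bH$ over $\Z_d$ with $m$ rows, $\epsilon_\bH\triangleq\Pr_\ve[\hat\ve\ne\ve]$ has expectation $2^{-\Omega(\lambda)}$.
\end{lemma}
\begin{proof}
Let $w=\sum_j\eta_j$, so that $w\ge\lambda$ and $w=\Theta(n\eta(n))$. By Chernoff's bound, $\ve$ has weight at most $4w$ except with probability $2^{-\Omega(w)}$. At most $(2dr/w)^{4w}$ vectors have such a weight. Each of them other than $\ve$ has the syndrome of $\ve$ with probability at most $2^{-m}$. Take $m=\lceil4w\log_2(2dr/w)\rceil+\lambda$.
\end{proof}

\begin{lemma}\label{lem:hide}
Assume $\LPN_d(\eta)$. Let $\bL$ and $\bL'$ be uniformly random lower and upper unitriangular $r\times r$ matrices. The distributions of $\bL\ve$ for $\ve\sim\nu$, and of $\bL'\ve$ for $\ve\sim\nu'$, are pseudorandom.
\end{lemma}
\begin{proof}
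The matrix $\bL^{-1}$ is also uniform. Hence $\mathbf y=\bL\ve$ obeys
\[
y_j=\langle\mathbf s_j,(y_1,\dots,y_{j-1})\rangle+e_j
\]
with independent uniform $\mathbf s_j$. In hybrid $j$, the first $j$ coordinates of every sample are uniform and the rest follow this recursion. Hybrid $\lambda$ is the real distribution and hybrid $r$ is uniform. Distinguishing hybrids $j-1$ and $j$ solves LPN in dimension $j-1\ge n^{c_0}$, since the reduction can choose the later secrets itself. The statement for $\bL'$ follows by reversing the coordinates.
\end{proof}

\section{Pseudorandom Unitaries from One-Time Pads}

\begin{definition}
A \emph{pad} is a finite family $(M_a)_{a\in\Omega}$ of unitaries on the payload. Its \emph{channel} is $\E_aM_a(\cdot)M_a^\dagger$. Its \emph{padded unitary} is
\begin{equation}\label{eq:U}
U=DVC,\qquad V=\sum_{x\in\Z_d^\lambda}\ri^{c(x)}|\pi(x)\rangle\langle x|\otimes M_{a(x)},
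\end{equation}
where the Cliffords $C,D$, the permutation $\pi$, and the values $c(x)\in\Z_4$, $a(x)\in\Omega$ are independent and uniform.
\end{definition}

We analyse an adversary by purifying the pairs $(c(x),a(x))$, as in~\cite{Zha19}. Each $x$ gets a \emph{cell} $L^2(\Z_4\times\Omega)$. It starts in the constant function $|\bot\rangle$, which we call \emph{blank}. Let $P=|\bot\rangle\langle\bot|$.

Write $V^\star$ for any of $V,V^\dagger,V^*,V^\top$. On tag $x$, the queries $V$ and $V^*$ address cell $x$, while $V^\dagger$ and $V^\top$ address cell $\pi^{-1}(x)$. Besides permuting the tag, the query applies $(\ri^cM_a)^\star$ controlled on the addressed cell. Call this controlled operator $M^\star$.

Since $\E\,\ri^c=0$, we have $PM^\star P=0$. Therefore $\Pi=P+(M^\star)^\dagger PM^\star$ is a projector. It tests that the cell is blank before the query or will be blank after it.

\begin{definition}
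The \emph{guarded experiment} measures $\Pi$ before each application of $M^\star$ and aborts if the test fails. It is \emph{good} if it aborts with negligible probability, and its acceptance probability is negligibly close to that of the adversary with a Haar-random unitary.
\end{definition}

By Lemma~\ref{lem:restrict}, if the guarded experiment is good, then the adversary has negligible advantage against $U$ itself.

\begin{lemma}\label{lem:channel}
The outcome distribution of the guarded experiment depends only on the channel of the pad. For any Kraus operators $K_s$ of that channel, it is obtained by giving each cell an orthonormal basis $|\bot\rangle,|s,\pm\rangle$ and replacing $M$ by the contraction
\begin{equation}\label{eq:T}
T=\sum_sK_s\otimes\big(|s,+\rangle\langle\bot|+|\bot\rangle\langle s,-|\big).
\end{equation}
For $M^\top$ one uses $K_s^\top$. For $M^\dagger$ and $M^*$ one uses the adjoints of these two operators.
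\end{lemma}
\begin{proof}
Expand $M_a=\sum_s\varphi_s(a)K_s$ in an orthonormal basis $(\varphi_s)$ of $L^2(\Omega)$. These $K_s$ are Kraus operators of the channel. Put $|s,+\rangle=\ri^c\varphi_s$ and $|s,-\rangle=\ri^{-c}\overline{\varphi_s}$. Together with $|\bot\rangle$ they are orthonormal, because $\E\,\ri^c=\E\,\ri^{2c}=0$. The guarded operator $M\Pi=MP+PM$ is then \eqref{eq:T}, and the other query types are computed in the same way.

After padding with zeros, any other Kraus representation differs by a unitary matrix $u$. This conjugates all four operators by $1\oplus u\oplus u^*$ on each cell. That change of basis fixes $|\bot\rangle$, so it does not affect the outcomes.
\end{proof}

The Weyl channel with label distribution $\mu$ has Kraus operators $\sqrt{\mu(\mathbf y)}\,\W_{\mathbf y}$. We will use the following immediate consequence of \eqref{eq:T}, valid for all four query types:
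\begin{equation}\label{eq:diff}
\text{if each $K_s-K_s'$ is $\delta_s$ times a unitary, then }\|T-T'\|^2=\sum_s|\delta_s|^2.
\end{equation}

\begin{theorem}\label{thm:ideal}
If the channel of the pad is completely depolarising, the guarded experiment is good for every adversary making $k=\operatorname{poly}(n)$ queries.
\end{theorem}
\begin{proof}
\emph{Step 1: records.} Purify $\pi$ too, so that the oracle register holds a function of $(\pi,c,a)$. A \emph{record} is a symbol $V_{vu}$ or $\overline{V_{vu}}$, where the \emph{input} $u$ and the \emph{output} $v$ are $n$-qudit basis states. A multiset of records is \emph{valid} if its input tags are distinct and its output tags are distinct. We have
\[
V_{(z,b'),(x,b)}=\mathbf 1[\pi(x)=z]\,\ri^{c(x)}(M_{a(x)})_{b'b}.
\]
By hypothesis, the entries of $M_a$ are orthogonal functions of $a$ with squared norm $d^{-r}$. So the products over different valid sets are orthogonal. A product of $j$ records has squared norm $d^{-rj}/(N(N-1)\cdots(N-j+1))$.

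Identify the normalised products with basis vectors of the bosonic Fock space that has one mode for each record. Let $\Delta$ project onto their span. All operator bounds below refer to the sectors with at most $k$ records.

Let $\star'$ be the query type inverse to $\star$. A record \emph{matches} a query if the query's tag equals its input tag (for $V,V^*$) or its output tag (for $V^\dagger,V^\top$). Let $F_\star$ project onto valid sets with no match. With $\mathsf a^\dagger[\cdot]$ creating a record, put
\[
A_\star=d^{-n/2}\sum_{u,v}|v\rangle\langle u|\otimes\mathsf a^\dagger[(V^\star)_{vu}].
\]
On the range of $F_\star$ the addressed cell is blank. By the norms computed above, the true query acts there, on the sector with $j$ records, as
\[
G_\star=(1-j/N)^{-1/2}\Delta A_\star\Delta.
\]
Thus $G_\star$ is a partial isometry with initial projector $F_\star$.

The true query also undoes $G_{\star'}$, leaving the cell blank. Vectors in the range of $G_{\star'}$ have a match, so they are orthogonal to $F_\star$. Hence both the true and the guarded query agree with
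\[
S_\star=G_\star+G_{\star'}^\dagger
\]
on the range of its initial projector $E_\star=F_\star+G_{\star'}G_{\star'}^\dagger$.

\emph{Step 2: a covariant oracle.} By the commutation relations, $A_\star^\dagger A_\star-1$ is $d^{-n}$ times a sum of at most $k$ swap operators. So the isometry $B_\star=A_\star(A_\star^\dagger A_\star)^{-1/2}$ satisfies $\|B_\star-A_\star\|\le kd^{-n}$. For a unit vector $\phi=F_\star\phi$ we have $\langle G_\star\phi,A_\star\phi\rangle\ge1-k/N$, whence
\[
\|(B_\star-G_\star)F_\star\|\le\delta\triangleq2\sqrt{k/N}.
\]
Define
\[
O_\star=B_\star(1-B_{\star'}B_{\star'}^\dagger)+(1-B_\star B_\star^\dagger)B_{\star'}^\dagger.
\]
The two terms have orthogonal supports and orthogonal ranges, so $O_\star$ is a contraction. Also $O_\star^\dagger=O_{\star'}$.

If $\phi=F_\star\phi$, then $B_{\star'}^\dagger\phi=0$, because $A_{\star'}^\dagger$ removes a matching record. Hence $O_\star\phi=B_\star\phi$ and $O_{\star'}B_\star\phi=\phi$. Applying this to both $\star$ and $\star'$ gives $\|(O_{\star'}-S_{\star'})E_{\star'}\|\le2\delta$. Since $S_\star=E_{\star'}S_\star$ and $S_{\star'}S_\star=E_\star$, taking adjoints yields
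\begin{equation}\label{eq:SO}
\|S_\star^\dagger O_\star-E_\star\|\le2\delta.
\end{equation}

Write $U^\star=D_\star V^\star C_\star$. Substituting $DVC$ for $V$ in the records defines a unitary $Q$ on the Fock space that fixes the vacuum. It applies $C$ to the input and $D^\top$ to the output of each record $V_{vu}$, and the conjugate matrices to each conjugated record. By definition $D_\star A_\star C_\star=QA_\star Q^\dagger$, so the same identity holds for $B_\star$ and $O_\star$.

Run the adversary with $O_\star$ in place of $V^\star$. Between queries its state is $Q\Psi$, with $\Psi$ independent of $C$ and $D$. In particular, its acceptance probability $p_0$ does not depend on $C$ and $D$. Just before a call to $O_\star$, the state is $\zeta=(C_\star\otimes Q)\Psi$.

\emph{Step 3: collisions.} Let $Z_\star$ be the operator that counts matching records, minus $A_{\star'}A_{\star'}^\dagger$. For a query to $V$,
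\[
Z_\star=\sum_{\text{records }V_{vu}}\Pi^=+\sum_{\text{records }\overline{V_{vu}}}(\Pi^=-\Pi^+)\succeq0,
\]
where each term acts on the query register and the input of the record.

The other query types give the same formula after exchanging inputs with outputs, the two kinds of record, or both. In each case, $\Pi^+$ is subtracted exactly when $Q$ acts on that index by $C_\star^*$. Otherwise $Q$ acts on it by $C_\star$. Lemma~\ref{lem:twirl} therefore gives $\E\langle\zeta,Z_\star\zeta\rangle=O(k2^{-\lambda})$.

Let $R=\Delta-E_\star$. A vector in the range of $R$ has exactly one match. It is annihilated by $A_{\star'}^\dagger$, since on valid sets this operator is a multiple of $G_{\star'}^\dagger$ in each sector. So $Z_\star R=R$. As $Z_\star\succeq0$, we get $Z_\star\succeq R$ and
\begin{equation}\label{eq:R}
\E\|R\zeta\|^2=O(k2^{-\lambda}).
\end{equation}

\emph{Step 4: comparison.} Let $\xi=\Delta\xi$ be the corresponding state of the run that uses $S_\star$. By \eqref{eq:SO},
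\[
\operatorname{Re}\langle S_\star\xi,O_\star\zeta\rangle\ge\operatorname{Re}\langle\xi,\zeta\rangle-\|R\zeta\|-2\delta.
\]
By \eqref{eq:R}, the final states of the two runs have expected overlap $1-O(k^{3/2}2^{-\lambda/2})$. They are therefore negligibly close, with norms negligibly close to $1$.

Lemma~\ref{lem:restrict}, with the projectors $E_\star$, shows that the true and guarded runs are both negligibly close to the run with $S_\star$. Both accept with probability negligibly close to $p_0$, and the guard aborts with negligible probability.

The whole argument also applies to Haar-random $C$ and $D$, with the same $p_0$. In that case $U$ is exactly Haar-random, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:pad}
Assume that quantum-secure one-way functions exist. Let a randomly chosen pad have a Weyl channel with pseudorandom label distribution $\mu$. Then the guarded experiment is good for every efficient adversary.
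\end{theorem}
\begin{proof}
Let $Y:\{0,1\}^q\to\Z_d^{2r}$ have independent $\mu$-distributed values, where $q=\lceil6n\log_2d\rceil$. Its empirical distribution $\hat\mu$ satisfies
\[
\E\|\sqrt{\hat\mu}-\sqrt\mu\|_2^2\le\E\|\hat\mu-\mu\|_1\le\sqrt{d^{2r}2^{-q}}\le d^{-2n}.
\]
By Lemma~\ref{lem:channel} and \eqref{eq:diff}, replacing the pad by $(\W_{Y(a)})_{a\in\{0,1\}^q}$ changes the guarded experiment negligibly.

The new guarded experiment can be simulated efficiently with queries to $Y$, $\pi$ and $\pi^{-1}$. Each cell has $q+2$ qubits and at most $k$ cells are non-blank, so these can be kept in a sorted list~\cite{Zha19}. Measuring $\Pi$ and applying $M^\star$ take $O(1)$ queries.

By Fact~\ref{fact:prf}(a) we may make $\pi$ pseudorandom. By Fact~\ref{fact:prf}(b) we may then make $Y$ uniform, and afterwards restore $\pi$. These steps change the probabilities of accepting and of aborting negligibly. Reversing the first replacement, now with uniform $\mu$, leaves a completely depolarising channel, and Theorem~\ref{thm:ideal} applies.
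\end{proof}

\section{Pseudorandom States with $n/2$ Non-Clifford Gates}

For states, a simpler argument replaces Theorem~\ref{thm:pad}.

\begin{lemma}\label{lem:tag}
For each $k=\operatorname{poly}(n)$ there is an efficient channel $\mathcal S$ with the following properties. Let $(|\phi_a\rangle)_{a\in\Omega}$ be payload states with average density matrix $\sigma$, and let
\[
|\psi\rangle=N^{-1/2}\sum_x\ri^{c(x)}|x\rangle|\phi_{a(x)}\rangle
\]
for uniformly random functions $c,a$. Then $\E|\psi\rangle\langle\psi|^{\otimes k}$ is within trace distance $O(k/\sqrt N)$ of $\mathcal S(\sigma^{\otimes k})$. If $\sigma$ is maximally mixed, then $\mathcal S(\sigma^{\otimes k})$ is within $k^2/N$ of $k$ copies of a Haar-random state.
\end{lemma}
\begin{proof}
The channel $\mathcal S$ attaches $k$ random distinct tags and applies $k!^{-1/2}\sum_{\varpi}\varpi$, the sum running over permutations of the $k$ registers. To do so, it applies a uniform superposition of permutations and then erases the permutation by reading the order of the tags.

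The projection of $|\psi\rangle^{\otimes k}$ onto distinct tags has squared norm $\prod_{j<k}(1-j/N)\ge1-k^2/N$. Averaging over $c$ removes the cross terms between different sets of tags. Averaging over $a$ then leaves a multiple of $\mathcal S(\sigma^{\otimes k})$, which proves the first claim.

For maximally mixed $\sigma$, this state is maximally mixed on a subspace of the symmetric subspace. Its relative dimension is $\binom Nkd^{rk}/\binom{d^n+k-1}k\ge1-k^2/N$.
\end{proof}

\paragraph{Algorithm 1.} The key consists of $\bH$ from Lemma~\ref{lem:hash}, $\bL$ from Lemma~\ref{lem:hide}, and $(c,a)$ from Lemma~\ref{lem:prf}.
\begin{enumerate}
\item Prepare $N^{-1/2}\sum_x|x\rangle\otimes\bigotimes_{j=1}^rf_j(\sX)|0\rangle$.
\item Compute $(c(x),a(x))$, multiply $|x,\ve\rangle$ by $\ri^{c(x)}\omega^{\langle\bH\ve,a(x)\rangle}$, and uncompute.
\item Apply $|\ve\rangle\mapsto|\bL\ve\rangle$.
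\end{enumerate}

\begin{theorem}\label{thm:prs}
Algorithm~1 is an $(n/2+O(h(n)))$-doped Clifford circuit. Under $\LPN_d(\eta)$, its output is pseudorandom.
\end{theorem}
\begin{proof}
Since $\sZ|0\rangle=|0\rangle$,
\[
f_j(\sX)|0\rangle\otimes f_{j+1}(\sX)|0\rangle=f_j(\sX_1)f_{j+1}(\sZ_1\sX_2)|00\rangle.
\]
A controlled-$\sZ^{\pm1}$ gate in the Fourier basis maps $(\sX_1,\sZ_1)$ to $(\sX_1,\sZ_1\sX_2)$. So the operator on the right is Clifford-conjugate to the single-qudit gate $f_j(\sX)f_{j+1}(\sZ)$, and step~1 costs $\lceil r/2\rceil$ gates. The bilinear phase and $\bL$ are Clifford. The rest costs $O(m)+\lambda^{O(1)}=O(h(n))$.

For security, replace $c$ and $a$ by random functions. The output is then the state of Lemma~\ref{lem:tag}, with
\[
|\phi_a\rangle=\sum_\ve\alpha_\ve\,\omega^{\langle\bH\ve,a\rangle}|\bL\ve\rangle,\qquad|\alpha_\ve|^2=\nu(\ve).
\]
The average state $\sigma$ has the purification $\sum_\ve\alpha_\ve|\bL\ve\rangle|\hat\ve\rangle$. Its overlap with $\sum_\ve\alpha_\ve|\bL\ve\rangle|\ve\rangle$ is $1-\epsilon_\bH$. By Lemma~\ref{lem:hash}, we may therefore replace each copy of $\sigma$ by a classical sample $\bL\ve$. By Lemma~\ref{lem:hide}, we may replace these samples by uniform ones. The last statement of Lemma~\ref{lem:tag} finishes the proof.
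\end{proof}

\begin{corollary}\label{cor:anc}
Under $\LPN_d(\ell^{-\gamma})$, pseudorandom states can be prepared without ancillas using $n/2+n^{1-\gamma}\operatorname{polylog}n$ non-Clifford gates.
\end{corollary}
\begin{proof}
Step~2 needs $O(h(n))$ ancillas. Split the last $O(h(n))$ payload coordinates into blocks of length $b=2\lceil\log\log n\rceil$. For a small constant $\kappa>0$, at most $d^{b/2}$ strings of length $b$ have weight at most $\kappa b$. The others have total probability at most $2^b(n/2)^{-\gamma\kappa b}$, which is negligible, so we discard them.

Each block can now be held in encoded form on half of its qudits, and the other halves provide the ancillas. We prepare each encoded block, apply its phase given the relevant $b$ digits of $\bH^\top a(x)$, and decode it after step~2. These are unitaries on $O(b)$ qudits, so each costs $\operatorname{polylog}n$ gates by Fact~\ref{fact:circ}(a).
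\end{proof}

\section{Pseudorandom Unitaries with $n$ Non-Clifford Gates}

Let $\bL,\bL'$ be independent and as in Lemma~\ref{lem:hide}, with columns $\mathbf l_j,\mathbf l_j'$. Let $\bH\in\Z_d^{m\times2r}$ be as in Lemma~\ref{lem:hash}, and let $\rho\in\Z_d^{2r}$ be uniform. For $a\in\Z_d^m$, define
\begin{equation}\label{eq:M}
M_a=\prod_{j=1}^rf_j\big(\omega^{\theta_j}\sX^{\mathbf l_j}\big)\,f_{r+1-j}\big(\omega^{\theta_{r+j}}\sZ^{\mathbf l_j'}\big),\qquad\theta=\bH^\top a+\rho.
\end{equation}

\paragraph{Algorithm 2.} The key consists of $\bL,\bL',\bH,\rho$, random Cliffords $C,D$, a pseudorandom permutation $\pi$, and $(c,a)$ from Lemma~\ref{lem:prf}.
\begin{enumerate}
\item Apply $C$.
\item From the tag $x$, compute $(c(x),a(x))$, apply $\ri^{c(x)}M_{a(x)}$, and uncompute.
\item Apply $\pi$ to the tag, and then apply $D$.
\end{enumerate}

\begin{theorem}\label{thm:pru}
Algorithm~2 is an $(n+O(h(n)))$-doped Clifford circuit. Under $\LPN_d(\eta)$, it is a strongly pseudorandom unitary.
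\end{theorem}
\begin{proof}
\emph{Cost.} It suffices to implement the $j$-th factor of \eqref{eq:M}, controlled on $a$, with one gate. Let $\mathbf h_j$ be the columns of $\bH$. Up to constant phases, the two arguments in that factor are
\[
\sZ^{\mathbf h_j}\otimes\sX^{\mathbf l_j}\quad\text{and}\quad\sZ^{\mathbf h_{r+j}}\otimes\sZ^{\mathbf l_j'}.
\]
The vector $\mathbf l_j$ is supported on coordinates $\ge j$, the vector $\mathbf l_j'$ on coordinates $\le j$, and both equal $1$ at $j$. We obtain this pair from $(\sX_j,\sZ_j)$ by three Clifford conjugations:
\begin{itemize}
\item controlled-$\sZ$ gates between the $a$ register and qudit $j$ attach $\sZ^{\mathbf h_j}$ to $\sX_j$;
\item additions into qudit $j$, from the $a$ register and the earlier qudits, complete the second operator and fix the first;
\item additions from qudit $j$ into the later qudits complete the first operator and fix the second.
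\end{itemize}
So the factor is Clifford-conjugate to a single-qudit gate. Everything else costs $O(m)+\lambda^{O(1)}$.

\emph{Security.} Replace $\pi,c,a$ by random objects. We obtain the padded unitary of \eqref{eq:M}, and must show that its guarded experiment is good. Expanding the product gives
\[
M_a=\sum_{\ve=(\ve_1,\ve_2)}\beta_\ve\,\omega^{\langle\ve,\theta\rangle}W_\ve,\qquad W_\ve\triangleq\sX^{\bL\ve_1}\sZ^{\bL'\ve_2}.
\]
Here $|\beta_\ve|^2=\nu(\ve_1)\nu'(\ve_2)$. The coefficient $\beta_\ve$ absorbs the reordering phases and does not depend on $\theta$.

If $\theta$ were uniform, the pad would have Kraus operators $K_{\mathbf u}'=\beta_{\mathbf u}W_{\mathbf u}$. This is a Weyl channel, and its labels are pseudorandom by Lemma~\ref{lem:hide}. By Theorem~\ref{thm:pad}, its guarded experiment is good.

The actual pad has one Kraus operator for each syndrome. Index these by the chosen vectors $\mathbf u=\hat\ve$, multiply each by a phase, and pad with zeros. We get
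\[
K_{\mathbf u}=\sum_{\ve:\,\hat\ve=\mathbf u}\beta_\ve\,\omega^{\langle\ve-\mathbf u,\rho\rangle}W_\ve,
\qquad
\E_\rho K_{\mathbf u}=\mathbf 1[\hat{\mathbf u}=\mathbf u]\,K_{\mathbf u}'.
\]
Let $T$ and $T'$ be the guarded queries, of any one type, built from $K$ and $K'$ by Lemma~\ref{lem:channel}. By \eqref{eq:diff}, $\|\E_\rho T-T'\|\le\sqrt{\epsilon_\bH}$.

Let $\xi_j$ be the unnormalised state before the $j$-th query in the run with $T'$. It does not depend on $\rho$. Since $T$ is a contraction,
\begin{align*}
\E_\rho\|(T-T')\xi_j\|^2&\le\|\xi_j\|^2+\|T'\xi_j\|^2-2\operatorname{Re}\langle T'\xi_j,(\E_\rho T)\xi_j\rangle\\
&\le\big(\|\xi_j\|^2-\|T'\xi_j\|^2\big)+2\sqrt{\epsilon_\bH}.
\end{align*}
The bracket is the probability that the run with $T'$ aborts at this query. Both terms are negligible on average over the remaining randomness.

By telescoping, the final states of the two runs are at distance at most $\sum_j\|(T-T')\xi_j\|$. This has negligible expectation, so the guarded experiment of the actual pad is good.
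\end{proof}

\begin{corollary}\label{cor:T}
Under $\LPN_2(1/2)$, there are strongly pseudorandom unitaries on $n$ qubits given by Clifford$+\mathsf T$ circuits with $O(n)$ $\mathsf T$ gates.
\end{corollary}
\begin{proof}
Use Algorithm~2 with the pad $M_a=\W_a$, $a\in\Z_2^{2r}$. Its controlled version is Clifford and its channel is completely depolarising. Apply Theorem~\ref{thm:ideal}, and Lemma~\ref{lem:prf} with $m=2r$.
\end{proof}

\section{Pseudorandomness Lower Bounds}

We treat states and unitaries together. Let $|\psi\rangle$ be either the given state, with $n'=n$, or the Choi state $(U\otimes1)|\Phi^+\rangle$, with $n'=2n$. In the Haar case, except with negligible probability,
\begin{equation}\label{eq:haar}
|\langle\psi|\W_{\mathbf y}|\psi\rangle|\le n'd^{-n'/2}\ \ (\mathbf y\ne\mathbf0),
\qquad
|\langle\psi|\W_{\mathbf y}|\psi^*\rangle|\le n'd^{-n'/2}\ \ (\text{all }\mathbf y).
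\end{equation}
Indeed, each of these inner products has mean zero and is $2$-Lipschitz in $|\psi\rangle$. The Choi state is $d^{-n/2}$-Lipschitz in $U$ for the Frobenius norm. Concentration on the sphere and on the unitary group~\cite{Meckes} bounds each failure probability by $e^{-\Omega(n^2)}$, and a union bound applies.

Let $\Weyl(\psi)=\{\mathbf y:|\langle\psi|\W_{\mathbf y}|\psi\rangle|=1\}$.

\begin{fact}[\cite{ADIS}]\label{fact:adis}
The output of a $t$-doped Clifford circuit on $n$ qudits satisfies $|\Weyl(\psi)|\ge d^{n-2t}$. Skewed Bell difference sampling returns, in polynomial time, a submodule containing $\Weyl(\psi)$. If $|\langle\psi|\W_{\mathbf y}|\psi\rangle|<1/2$ outside $\Weyl(\psi)$, it returns $\Weyl(\psi)$ itself with probability at least $0.9$.
\end{fact}

The next bound follows directly. For qubit unitaries, the quantity it counts is the unitary stabiliser nullity of~\cite{JW}.

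\begin{theorem}\label{thm:lower}
Even with ancillas, pseudorandom states require $t\ge n/2$ and pseudorandom unitaries require $t\ge n$.
\end{theorem}
\begin{proof}
With $s$ ancillas, $d^s|\Weyl(\psi)|=|\Weyl(\psi\otimes0^s)|\ge d^{n'+s-2t}$. If $2t<n'$, the algorithm of Fact~\ref{fact:adis} always returns a non-zero submodule. In the Haar case, \eqref{eq:haar} shows that it returns zero with probability at least $0.9-o(1)$.
\end{proof}

Just above these thresholds, Bell samples can span the whole space, but they still lie in a small set with an $\mathsf{NP}$ description.

\begin{theorem}\label{thm:np}
Let $d=2$. If $\mathsf{NP}\subseteq\mathsf{BQP}$, there are no $t$-doped pseudorandom states or unitaries with $t\le0.63n'$.
\end{theorem}
\begin{proof}
Let the circuit use $s$ ancillas. Its \emph{skeleton} lists the Clifford gates and the positions of the other gates. It is described by $q=\operatorname{poly}(n)$ bits.

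Follow two copies of the computation in the Bell basis. The initial state is supported on $2^{n'+s}$ basis vectors. For a Clifford gate $G$, the operator $G\otimes G$ permutes the basis up to phases, as one checks for the Hadamard, phase and CNOT gates. For any single-qubit gate $G$, the operator $G\otimes G$ preserves the singlet and the span of the other three Bell vectors. So it sends each basis vector into the span of at most three, which are known from the position of the gate.

Every Bell sample therefore lies in a set of size at most $2^{n'+s}3^t$ that depends only on the skeleton. Membership is witnessed by a path of basis vectors.

The distinguisher draws $q+2$ Bell samples of $|\psi\rangle|0^s\rangle$. It asks whether some skeleton with at most $t$ non-Clifford positions reaches all of them. This is an $\mathsf{NP}$ question, and for the doped circuit the answer is always yes.

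In the Haar case, \eqref{eq:haar} shows that each outcome has probability at most $n'^24^{-n'}2^{-s}$. A fixed skeleton thus reaches a sample with probability at most $n'^23^t2^{-n'}$. This is at most $1/2$ for large $n$, since $3^{0.63}<2$. By a union bound over skeletons, the answer is yes with probability at most $1/4+o(1)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ADIS} J. Allcock, J. F. Doriguello, G. Ivanyos, M. Santha. Reconquering Bell sampling on qudits: stabilizer learning and testing, quantum pseudorandomness bounds, and more. arXiv:2510.06848.
\bibitem{AG} P. Ananth, E. Goldin. Less is more: on copy complexity in quantum cryptography. Preprint, 2025.
\bibitem{AIK} B. Applebaum, Y. Ishai, E. Kushilevitz. On pseudorandom generators with linear stretch in $\mathrm{NC}^0$. Comput. Complexity, 2008.
\bibitem{Beale} S. Beale, J. Wallman, M. Guti\'errez, K. Brown, R. Laflamme. Quantum error correction decoheres noise. Phys. Rev. Lett., 2018.
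\bibitem{BFKL} A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
\bibitem{BBO} G. Brennen, S. Bullock, D. O'Leary. Efficient circuits for exact-universal computation with qudits. Quantum Inf. Comput., 2006.
\bibitem{BB} J.-L. Brylinski, R. Brylinski. Universal quantum gates. In \emph{Mathematics of Quantum Computation}, 2002.
\bibitem{CGKNY} A. \c{C}akan, V. Goyal, F. Kitagawa, R. Nishimaki, T. Yamakawa. Multi-copy security in unclonable cryptography. Preprint, 2025.
\bibitem{GIKL} S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Improved stabilizer estimation via Bell difference sampling. STOC 2024.
\bibitem{Gu} A. Gu et al. Pseudomagic quantum states. Phys. Rev. Lett., 2024.
\bibitem{Haf} J. Haferkamp et al. Efficient unitary designs with a system-size independent number of non-Clifford gates. Commun. Math. Phys., 2023.
\bibitem{Hinsche} M. Hinsche et al. One $T$ gate makes distribution learning hard. Phys. Rev. Lett., 2023.
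\bibitem{HDD} E. Hostens, J. Dehaene, B. De Moor. Stabilizer states and Clifford operations for systems of arbitrary dimensions and modular arithmetic. Phys. Rev. A, 2005.
\bibitem{JLS} Z. Ji, Y.-K. Liu, F. Song. Pseudorandom quantum states. CRYPTO 2018.
\bibitem{JW} J. Jiang, X. Wang. Lower bound for the $T$ count via unitary stabilizer nullity. Phys. Rev. Applied, 2023.
\bibitem{Kre} W. Kretschmer. Quantum pseudorandomness and classical complexity. TQC 2021.
\bibitem{MH} F. Ma, H.-Y. Huang. How to construct random unitaries. STOC 2025.
\bibitem{Meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge, 2019.
\bibitem{MPSY} T. Metger, A. Poremba, M. Sinha, H. Yuen. Simple constructions of linear-depth $t$-designs and pseudorandom unitaries. FOCS 2024.
\bibitem{MR} B. Morris, P. Rogaway. Sometimes-recurse shuffle. EUROCRYPT 2014.
\bibitem{SHH} T. Schuster, J. Haferkamp, H.-Y. Huang. Random unitaries in extremely low depth. Science, 2025.
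\bibitem{SMLBH} T. Schuster, F. Ma, A. Lombardi, F. Brand\~ao, H.-Y. Huang. Strong random unitaries and fast scrambling. Preprint, 2025.
\bibitem{SL} P. Sinha, B. Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819.
\bibitem{Des} Unitary designs with optimal non-Clifford resources and depth. arXiv:2612.37065.
\bibitem{Zha12} M. Zhandry. How to construct quantum random functions. FOCS 2012.
\bibitem{Zha16} M. Zhandry. A note on quantum-secure PRPs. arXiv:1611.05564.
\bibitem{Zha19} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
\end{thebibliography}

\appendix
\section{Proofs of Auxiliary Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:twirl}]
We have $\Pi^==\E_{\mathbf z}\,\sZ^{\mathbf z}\otimes\sZ^{-\mathbf z}$, with $\mathbf z\in\Z_d^\lambda$ uniform on the tag. Except with probability $\sum_{p\mid d}p^{-\lambda}$, the vector $\mathbf z$ has order $d$. By Fact~\ref{fact:circ}(b), the label $\mathbf y$ of $C^\dagger\sZ^{\mathbf z}C$ is within total variation distance $O(2^{-\lambda})$ of uniform.

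Up to this error, the two twirls of $\Pi^=$ are
\[
\E_{\mathbf y}\W_{\mathbf y}\otimes\W_{\mathbf y}^\dagger=d^{-n}\,\mathrm{SWAP},
\qquad
\E_{\mathbf y}\W_{\mathbf y}\otimes\W_{\mathbf y}^*=\Pi^+.
\]
Since $C\otimes C^*$ fixes $|\Phi^+\rangle$, both bounds follow. The Haar case reduces to this one, because the Haar measure is invariant under multiplication by a random Clifford.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prf}]
We recycle the randomness used to sample the noise, following~\cite{AIK}. Fix a prime $p\mid d$. Given uniform $\mathbf y,\mathbf u,\mathbf v\in\mathbb F_p^\ell$, put $e_i=v_i\mathbf1[u_i=0]$. This is LPN noise of rate $1/p$. Its entropy per digit is $(1-3\kappa)\log p$ for some $\kappa=\kappa(p)>0$. Using secret uniform matrices $\mathbf S$ and $\mathbf E$ with $\ell$ and $\lfloor(1+\kappa)\ell\rfloor$ rows, output
\[
\big(\mathbf y,\ \mathbf S\mathbf y+\ve,\ \mathbf E(\mathbf u,\mathbf v)\big).
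\]

Except with probability $2^{-\Omega(\ell)}$, the vector $\ve$ takes a value of probability at least $p^{-(1-2\kappa)\ell}$. Given that value, $(\mathbf u,\mathbf v)$ is uniform on at least $p^{(1+2\kappa)\ell}$ points. By the leftover hash lemma, the third component is statistically close to uniform given $\ve$ and $\mathbf E$. The first two components are pseudorandom by LPN, one row of $\mathbf S$ at a time. Both statements hold for polynomially many samples with the same matrices.

This map stretches its input by a constant factor and has $\ell$ non-linear gates. Iterate it with independent matrices, starting from $\ell=\lambda$. The lengths grow geometrically, so $O(m+\lambda)$ non-linear gates produce $O(m)$ pseudorandom digits in $\mathbb F_p$. Do this for every $p\mid d$, and combine constantly many such digits into each digit of $\Z_d$.

Obtain the seeds and $c(x)$ from a pseudorandom function of $x$, at cost $\lambda^{O(1)}$. By both parts of Fact~\ref{fact:prf}, the composition is secure against superposition queries.

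Store $\mathbb F_p$ as $(d/p)\Z_d$, so that linear operations are Clifford. Each non-linear gate acts on $O(1)$ digits. It needs $O(1)$ ancillas and, by Fact~\ref{fact:circ}(a), $O(1)$ single-qudit gates. For $d=2$ it is built from Toffoli gates, each of which costs $O(1)$ $\mathsf T$ gates.
\end{proof}

\end{document}
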